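# The Minimax Sample Complexity of Distributional Control with a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples from a generative model are needed to optimise functionals of the return distribution in a discounted Markov decision process. Let $H=(1-\gamma)^{-1}$. With $\widetilde O(H^3/\varepsilon^2)$ samples per state-action pair, as many as the mean alone requires, one can estimate the entire set of attainable return distributions to within $\varepsilon$ in Wasserstein distance. The same number yields an $\varepsilon$-optimal policy for any given Lipschitz objective, and for all convex Lipschitz objectives at once. Finding policies for *all* Lipschitz objectives at once is strictly harder: its sample complexity is $\widetilde\Theta(H^4/\varepsilon^3)$ when there are at least $H/\varepsilon$ states. More generally, we give matching bounds for every number of objectives and states. All upper bounds hold for every $\varepsilon\in(0,H)$.

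## 1 Introduction

Distributional reinforcement learning (RL) studies the law of the return (Bellemare et al., 2023). A main reason to learn this law is to act on it, for example to control a tail risk, maximise an expected utility, or reproduce the outcomes of an expert.

For a fixed stationary policy, Rowland et al. (2024) showed that the return distribution is essentially no harder to estimate than its mean. Control poses a further difficulty. A policy that is optimal for a distributional objective generally depends on the history, and different objectives call for different policies. We ask how many samples are needed to learn which return distributions can be attained, and how many are needed to learn how to attain them.

These two questions have different answers. The table gives the minimax number of samples per state-action pair, up to logarithmic factors, for objectives that are 1-Lipschitz in Wasserstein distance. The state space is $\mathcal X$.

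| Task | Samples |
|---|---|
| The set of attainable return distributions, and hence all optimal values | $H^3/\varepsilon^2$ |
| A policy for any one objective | $H^3/\varepsilon^2$ |
| Policies for all convex objectives at once | $H^3/\varepsilon^2$ |
| Policies for $M$ objectives at once, $1\le M\le\infty$ | $\min\{\log(2M),\lvert\mathcal X\rvert,H/\varepsilon\}\cdot H^3/\varepsilon^2$ |

The upper bounds rest on two techniques. The first is a chaining argument that passes through the Bellman optimality operator. The second is *temporal bisection*, an algorithm that solves a $T$-step planning problem with only $O(\log T)$ independent batches of samples.

## 2 Background

We consider a Markov decision process (MDP) with finite state space $\mathcal X$, finite action space $\mathcal A$, transition probabilities $P$, known rewards $r:\mathcal X\times\mathcal A\to[0,1]$, and discount $\gamma\in[0,1)$. Policies may depend on the history and on private randomness. We write $\eta^\pi(x)$ for the law of the return $\sum_{t\ge0}\gamma^t r(X_t,A_t)\in[0,H]$ under policy $\pi$ from $X_0=x$.

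### 2.1 Reinforcement learning with a generative model

The learner observes $N$ independent samples from each $P(\cdot|x,a)$. We write $\hat P$ for empirical transition probabilities. A *batch of size $n$* consists of $n$ samples for each pair, and distinct batches are disjoint. For the expected return, the minimax sample size for accuracy $\varepsilon$ is $\widetilde\Theta(H^3/\varepsilon^2)$ (Azar et al., 2013; Li et al., 2020).

Throughout, $\varepsilon\in(0,H)$, $\delta\in(0,1)$ and $\Lambda=\log(4|\mathcal X||\mathcal A|H^2/\varepsilon)$. The notation $\widetilde O$ hides polynomials in $\Lambda$ and $\log(1/\delta)$, and $C$ denotes a sufficiently large absolute constant.

### 2.2 Distributional objectives

Write $\nu f=\int f\,d\nu$. The Wasserstein distance is $w_1(\nu,\nu')=\sup_f(\nu f-\nu'f)$, with the supremum over 1-Lipschitz $f$.

**Definition 2.1.** The *attainable set* at $x$ is the convex set $\mathcal K(x)=\{\eta^\pi(x):\pi\text{ a policy}\}$. An *objective* is a map $J:\mathscr P([0,H])\to\mathbb R$ that is 1-Lipschitz for $w_1$. Its optimal value is $J^*(x)=\sup_{\eta\in\mathcal K(x)}J(\eta)$.

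Other Lipschitz constants are handled by rescaling. We call $J$ *convex* if it is convex under mixtures of distributions. Expected utilities are convex. So is conditional value-at-risk, since $\tau\,\mathrm{CVaR}_\tau(\eta)=\max_b\{\tau b-\mathbb E_{G\sim\eta}(b-G)_+\}$, and so are mixtures of CVaRs and optimised certainty equivalents. The distribution-matching objective $-w_1(\cdot,\nu)$ is concave. A general objective need not be convex, concave or monotone.

### 2.3 Stock-augmented dynamic programming

We use the standard device of adding the accumulated reward, or *stock*, to the state (Bäuerle and Rieder, 2014; Bastani et al., 2022; Pires et al., 2025).

**Normalisation.** The theorems are stated in the original units. In the algorithms, propositions and proofs we divide returns by $H$. The return $G$ then lies in $[0,1]$, and the target accuracy is $\alpha=\varepsilon/H$. Let $\mathcal F$ be the compact convex set of 1-Lipschitz functions on $[0,1]$ that vanish at $0$.

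**Representation.** Let $T$ be the least power of two with $T\ge H\log(32/\alpha)$, and let $m=\lceil 32T/\alpha\rceil$. Define the stock by $Y_0=0$ and
$$Y_{t+1}=\min\big\{1,\;Y_t+m^{-1}\lfloor m(1-\gamma)\gamma^t r(X_t,A_t)\rfloor\big\}.$$
On every trajectory,
$$|G-Y_T|\le\gamma^T+T/m\le\alpha/16. \tag{1}$$
The process $Z_t=(t,X_t,Y_t)$ is a finite MDP on $\mathcal Z=\{0,\dots,T\}\times\mathcal X\times\{0,1/m,\dots,1\}$. One sample from $P(\cdot|x,a)$ supplies a transition for every time and stock.

A *Markov policy* is a Markov policy on $\mathcal Z$, continued arbitrarily after time $T$. We identify $f\in\mathcal F$ with the terminal function $(T,x,y)\mapsto f(y)$. For a function $V$ on $\mathcal Z$, we write $V_t$ for its restriction to time $t$.

**Dynamic programming.** Let $Z'$ be the successor of $(z,a)$. The *tilted mean* (Howard and Matheson, 1972) is
$$P_\lambda V(z,a)=\lambda^{-1}\log\mathbb E\,e^{\lambda V(Z')},\qquad P_0V(z,a)=PV(z,a)=\mathbb E\,V(Z').$$
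A *cost* is a family of continuous functions $c_z:\mathscr P(\mathcal A)\to[0,\infty)$. It is *normalised* if $\min_p c_z(p)=0$ for all $z$. Given a cost, set
$$\Gamma Q(z)=\max_{p\in\mathscr P(\mathcal A)}\Big\{\sum_a p(a)Q(z,a)-c_z(p)\Big\},\qquad \mathcal B_\lambda=\Gamma P_\lambda .$$
The operator $\mathcal B_\lambda$ maps functions at time $t+1$ to functions at time $t$. It is monotone, commutes with adding constants, and is nondecreasing in $\lambda$. The same holds for its empirical version $\hat{\mathcal B}_\lambda=\Gamma\hat P_\lambda$. By backward induction, $\mathcal B_0^Tg$ is the optimal value of $\mathbb E^\pi[g(Z_T)-\sum_t c_{Z_t}(\pi(Z_t))]$.

## 3 Distributional control with a generative model

**Definition 3.1.** A *learner* for a family $\mathcal J$ of objectives maps the samples to policies $(\pi_{J,x}:J\in\mathcal J,\,x\in\mathcal X)$. It is *$(\varepsilon,\delta)$-correct* if, for every $P$, with probability at least $1-\delta$,
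$$J(\eta^{\pi_{J,x}}(x))\ge J^*(x)-\varepsilon\qquad\text{for all }J\in\mathcal J,\ x\in\mathcal X .$$

A user of such a learner may inspect the data before choosing an objective from $\mathcal J$.

The closest earlier results concern horizon-$T$ problems. Wu and Xu (2023) optimise one expected utility with $\widetilde O(T^7/\varepsilon^2)$ samples per pair. Chávez and Li (2026) improve this to $\widetilde O(T^4/\varepsilon^2)$, and allow an objective that optimises over a finite-dimensional family of utilities. They draw separate samples at each time step, so truncating a discounted problem gives $\widetilde O(H^4/\varepsilon^2)$.

Two difficulties remain. First, to reach $H^3/\varepsilon^2$, samples must be reused across time steps. The leave-one-out analyses that permit this for the mean (Agarwal et al., 2020; Li et al., 2020) summarise a state's influence by one number, whereas here it is a function of time and stock. Second, general objectives involve all of $\mathcal F$. Its metric entropy is of order $H/\varepsilon$, and a union bound loses this factor.

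## 4 Policy learning by temporal bisection

### 4.1 Certificates

Fix a cost and a terminal function $g$, and let $V_t^*=\mathcal B_0^{T-t}g$.

**Definition 4.1.** A pair $(V,Q)$ is a *$\zeta$-certificate* if
$$V_T=g,\qquad Q\ge PV,\qquad V_t\ge\Gamma Q_t\ \ (t<T),\qquad V\le V^*+\zeta .$$

These inequalities involve the true $P$, and they imply $V\ge V^*$.

The following algorithm first fixes the value at time $0$, then at time $T/2$, then at times $T/4$ and $3T/4$, and so on. Each round uses one new batch and is slightly less optimistic than the last. Put
$$L=\log_2T+2,\qquad \iota=\log(4|\mathcal Z||\mathcal A|/\delta).$$

> **Algorithm 1: Temporal bisection.** The inputs are a cost, $g$, a range $\rho$, a tolerance $\theta$, and $L$ batches of size $n$.
>
> 1. Set $\mu=\theta/(8L\rho)$, $\xi=22\iota/(\mu n)$, $\lambda_\ell=2(L-\ell)\mu$, $k_\ell=T/2^{\ell-1}$ and $W_T=g$.
> 2. For $\ell=1,\dots,L-1$, use batch $\ell$ as follows. For each multiple $t<T$ of $k_\ell$ at which $W_t$ is undefined, set $W_t=\hat{\mathcal B}_{\lambda_\ell+\mu}^{\,k_\ell}W_{t+k_\ell}$.
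> 3. Set $d_t=2\xi+\xi\sum_{1\le\ell<L:\ k_\ell\mid t}k_\ell$ and $V_t=W_t+\sum_{u=t}^{T-1}d_u$.
> 4. Using batch $L$, set $Q=\hat P_\mu V+\xi$. Return $(V,Q)$.

**Proposition 4.2.** *Suppose $V^*$ takes values in an interval of length $\rho$, that $\theta\in(0,1]$, and that $n\ge704L^2T\iota/\theta^2$. Then Algorithm 1 returns a $\theta\rho$-certificate with probability at least $1-L\delta$.*

### 4.2 Matching a target distribution

We next use certificates to steer the return distribution towards a target $\nu$. Put $K=\lceil\log_2(8T|\mathcal A|/\alpha^2)\rceil$.

> **Algorithm 2: Distribution matching.** The inputs are $\nu$, a state $x$, and $K(L+1)$ batches.
>
> Set $z_0=(0,x,0)$, $\theta=\alpha/(16K)$ and $\tau_k=2^{k-K}/\alpha$. Let $\pi_0$ be the uniform policy. For $k=0,\dots,K-1$, use the cost $c_z(p)=\tau_k\mathrm{KL}(p\,\|\,\pi_k(z))$ and do the following.
>
> 1. With a new batch, find $f\in\mathcal F$ that maximises $\nu f-\hat{\mathcal B}_0^Tf(z_0)$ to within $\theta$.
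> 2. With $L$ new batches, run Algorithm 1 with $g=f$, $\rho=1$ and tolerance $\theta$, obtaining $(V,Q)$.
> 3. Set $\pi_{k+1}(a|z)\propto\pi_k(a|z)\exp(Q(z,a)/\tau_k)$.
>
> Return $\pi_K$.

**Proposition 4.3.** *Fix $\nu$ and $x$, and let $N\ge C\Lambda^7(\Lambda+\log(1/\delta))H/\alpha^2$. Run Algorithm 2 with equal batches and failure probability $\delta/(K(L+1))$ per batch. With probability at least $1-\delta$,*
$$w_1(\eta^{\pi_K}(x),\nu)\le\inf_{\eta\in\mathcal K(x)}w_1(\eta,\nu)+\alpha .$$

**Complexity.** If $\nu$ is rounded to the stock grid, step 1 maximises a concave function of the $m$ increments of $f$ over a box. Its gradients, and all the other steps, are computed by dynamic programming on $\mathcal Z$. The number of arithmetic operations is therefore polynomial.

## 5 Sample complexity analysis

Let $\hat{\mathcal K}(x)$ be the attainable set of the empirical MDP. Our first theorem shows that this plug-in estimate is accurate.

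**Theorem 5.1.** *Let $N\ge C\Lambda(\Lambda+\log(1/\delta))H^3/\varepsilon^2$. With probability at least $1-\delta$, the Hausdorff distance in $w_1$ between $\hat{\mathcal K}(x)$ and $\mathcal K(x)$ is at most $\varepsilon$ for every $x$. On this event, the optimal value of every objective in the empirical MDP is within $\varepsilon$ of its true optimal value.*

For convex objectives, policies can be learnt at the same rate.

**Theorem 5.2.** *There is an $(\varepsilon,\delta)$-correct learner for the family of all convex objectives with $N=\widetilde O(H^3/\varepsilon^2)$.*

For general objectives, the rate depends on how many must be served.

**Theorem 5.3.** *Let $1\le M\le\infty$ and $d^*=\min\{\log(2M),\,|\mathcal X|,\,H/\varepsilon\}$.*

*(a) Every family of at most $M$ objectives has an $(\varepsilon,\delta)$-correct learner with $N=\widetilde O(d^*H^3/\varepsilon^2)$. When $M=\infty$, this includes the family of all objectives.*

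*(b) There is an absolute constant $c_0>0$ such that the following holds. Let $\gamma\ge1/2$, $\varepsilon\le c_0H$, $|\mathcal X|\ge4$ and $|\mathcal A|=3$. Then there are a reward function and a family of at most $M$ concave objectives for which every $(\varepsilon,1/10)$-correct learner needs $N\ge c_0\,d^*H^3/\varepsilon^2$.*

The rates in Theorems 5.1 and 5.2 are also optimal up to logarithms, since the mean alone requires them (Appendix G.1).

### 5.1 Structure of the proofs

**Attainable sets.** By duality, Theorem 5.1 reduces to estimating the optimal expected utility for all $f\in\mathcal F$ at once. The following proposition does this, and also justifies step 1 of Algorithm 2.

**Proposition 5.4.** *Fix a normalised cost and $\theta\in(0,1]$. For a batch of size $n\ge CT\iota/\theta^2$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\|\hat{\mathcal B}_0^Tf-\mathcal B_0^Tf\|_\infty\le\theta .$$

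We compare the empirical recursion with non-random recursions built from tilted means, so reusing samples causes no dependence problem. We split $f$ into dyadic increments and give each its own tilt. The $j$th increment has size about $2^{-j}$ and entropy about $2^j$. It contributes an error of order $2^{-j/2}\sqrt{T\iota/n}$, and these errors are summable.

**Policies.** A convex objective is a supremum of affine ones, so it suffices to learn a policy for every $f\in\mathcal F$. We do this by adding the increments of $f$ one at a time, with one certificate per increment. For a general objective, we choose a target in $\hat{\mathcal K}(x)$ and apply Algorithm 2.

**The lower bound.** We hide a sign vector $\sigma\in\{\pm1\}^d$ in the exit probabilities of one state. The fine structure of a target distribution forces the policy to follow a prescribed sign pattern $b$. The coarse structure can then be matched only by approximately knowing $\langle\sigma,b\rangle$. A learner that handles every $b$ therefore reconstructs most of $\sigma$.

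## 6 Conclusion

The rate $H^3/\varepsilon^2$ extends from the return distribution of one policy to the set of all attainable distributions, to control under any Lipschitz objective, and to simultaneous control under all convex ones. It does not extend to simultaneous control under all Lipschitz objectives, where the rate is $H^4/\varepsilon^3$ in large state spaces.

We have not optimised logarithmic factors, or the dependence on parameters of particular objectives such as the CVaR level. Our analysis also leaves open whether the plug-in policy for a single objective is as accurate as the policy of Algorithm 2.

---

# APPENDICES

- Appendix A discusses related work.
- Appendix B collects notation and lemmas.
- Appendix C proves the results of Section 4.
- Appendix D proves Proposition 5.4 and Theorem 5.1, without using Appendix C.
- Appendices E, F and G prove Theorems 5.2, 5.3(a) and 5.3(b).

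## A Related work

**Distributional evaluation.** Zhang et al. (2023) posed the sample complexity question for a fixed policy. Rowland et al. (2024) answered it with a model-based method for $\varepsilon<\sqrt H$, and Peng et al. (2024) with temporal-difference methods. Cheng and Zhang (2026) treat quantile representations. Rowland et al. also evaluate a learnt mean-optimal policy, under an action-gap assumption.

**Distributional control.** Wu and Xu (2023) and Chávez and Li (2026) are discussed in Section 3. Pires et al. (2025) develop distributional dynamic programming with stocks. Lazzati and Metelli (2025) study return distribution matching from demonstrations, with either known transitions or no interaction. Bäuerle and Vasileiadis (2026) approach matching by policy gradients.

**The expected return.** Zurek and Chen (2026) give the minimax rate up to constants. A recent model-free algorithm (arXiv:2612.20059) uses a dyadic schedule to reuse estimates of value differences.

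**Sources of techniques.** Several ingredients below are adapted from earlier work.

- Lemma B.2 is a variant of the total-variance bound of Azar et al. (2013).
- Chaining is classical (Dudley, 1967), as are the nets of Kolmogorov and Tikhomirov (1959).
- Algorithm 2 combines relative-entropy updates (Peters et al., 2010) with the doubling regulariser of Allen-Zhu (2018) and Foster et al. (2019).
- Appendix E uses error halving with recentring (Sidford et al., 2018), written as reward shaping (Ng et al., 1999).
- The lower bound is related to the reward-free bound of Jin et al. (2020) and to reconstruction attacks (Dinur and Nissim, 2003). Here the reward is fixed, so each query must be encoded in a one-dimensional distribution.

## B Additional notation and lemmas

For a Markov policy $\pi$, write $\pi Q(z)=\sum_a\pi(a|z)Q(z,a)$. We write $\mathbb E\sum$ for an expected sum along the trajectory, from a given starting state up to time $T-1$. We set $\operatorname{Var}V=P(V^2)-(PV)^2$. A function has *range $\rho$* if its values lie in an interval of length $\rho$.

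We use three standard facts.

- *Occupancy measures* (Puterman, 1994, Theorem 5.5.1). From a given starting state, the laws of $(Z_t,A_t)$ under any policy are reproduced by a Markov policy. These occupancy measures form a compact convex polytope.
- *The minimax theorem* (Sion, 1958). Infimum and supremum may be exchanged for a continuous convex-concave function on a product of convex sets, one of which is compact.
- *Bernstein's inequality.* The mean of $n$ i.i.d. variables with variance $v$ and range $\rho$ is within $\sqrt{2v\iota/n}+2\rho\iota/(3n)$ of its expectation, with probability at least $1-2e^{-\iota}$.

### B.1 Tilted means

**Lemma B.1.** *Let $Y$ have range $\rho$ and variance $v$. Let $M_\lambda$ be its tilted mean, and $\hat M_\lambda$ the tilted mean of the empirical law of $n$ i.i.d. copies. Let $\mu,\iota>0$.*

*(a) If $|\lambda|\rho\le1$, then $|M_\lambda-M_0|\le|\lambda|v$.*

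*(b) Each of the inequalities $\hat M_0\le M_\mu+\iota/(\mu n)$ and $\hat M_0\ge M_{-\mu}-\iota/(\mu n)$ fails with probability at most $e^{-\iota}$.*

*(c) If $\lambda\ge\mu$ and $(\lambda+\mu)\rho\le1$, then with probability at least $1-2e^{-\iota}$,*
$$M_{\lambda-\mu}-\frac{22\iota}{\mu n}\le\hat M_\lambda\le M_{\lambda+\mu}+\frac{22\iota}{\mu n}.$$

*Proof.* For (a), centre $Y$ and use $e^x\le1+x+x^2$ on $[-1,1]$. For (b), apply Markov's inequality to $\exp(\pm\mu\sum_iY_i)$.

For (c), shift $Y$ into $[0,\rho]$ and let $\psi(s)=\log\mathbb Ee^{sY}$. For $0\le s\le1/\rho$, the tilted law has density at least $1/e$ with respect to the law of $Y$. Its variance $\psi''(s)$ is therefore at least $v/e$. Since $M_s=\int_0^1\psi'(us)\,du$, it follows that $dM_s/ds\ge v/(2e)$. Hence both $M_{\lambda+\mu}-M_\lambda$ and $M_\lambda-M_{\lambda-\mu}$ are at least $\mu v/(2e)$.

The variable $W=(e^{\lambda Y}-1)/\lambda$ lies in $[0,e\rho]$ and has variance at most $e^2v$. The map $w\mapsto\lambda^{-1}\log(1+\lambda w)$ is 1-Lipschitz on $[0,\infty)$. Bernstein's inequality for $W$ thus gives
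$$|\hat M_\lambda-M_\lambda|\le e\sqrt{\frac{2v\iota}{n}}+\frac{2e\rho\iota}{3n}\le\frac{\mu v}{2e}+\Big(e^3+\frac{2e}3\Big)\frac{\iota}{\mu n}.$$
The second step uses AM–GM and $\rho\le1/\mu$. Finally, $e^3+2e/3<22$. ∎

### B.2 Total variance

**Lemma B.2.** *Fix a Markov policy $\pi$ and a starting state. Let $D:\mathcal Z\to\mathbb R$ have range $\rho$, let $\Delta\ge0$ be a function on $\mathcal Z$, and put $S=\mathbb E\sum\Delta$.*

*(a) If $D\le\pi PD+\Delta$ before time $T$, then $\mathbb E\sum\operatorname{Var}D\le\rho^2+2\rho S$.*

*(b) If $D\le\pi P_\lambda D+\Delta$ before time $T$, and $\kappa=|\lambda|\rho\le1/4$, then*
$$B:=\mathbb E\sum|P_\lambda D-PD|\le2\kappa\rho+4\kappa S .$$

*Proof.* Shift $D$ into $[0,\rho]$. By Jensen's inequality,
$$\pi\operatorname{Var}D\le[\pi P(D^2)-D^2]+[D^2-(\pi PD)^2].$$
The expected sum of the first bracket telescopes to at most $\rho^2$. The second bracket is at most $2\rho\Delta$. This proves (a).

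For (b), apply (a) with $\Delta+\pi|P_\lambda D-PD|$ in place of $\Delta$. Lemma B.1(a) then gives $B\le\kappa(\rho+2S+2B)$, and we rearrange. ∎

### B.3 Dyadic scales

Let $\mathcal F_j$ consist of the $2^{2^j}$ functions in $\mathcal F$ that have slope $+1$ or $-1$ on each dyadic interval of length $2^{-j}$. Every $f\in\mathcal F$ is uniformly within $2^{-j}$ of some $f_j\in\mathcal F_j$. To construct $f_j$, work from left to right. Choose slope $+1$ if this keeps $f-f_j\ge-2^{-j}$ at the next endpoint, and slope $-1$ otherwise. The error is monotone on each interval, and the two choices differ by $2\cdot2^{-j}$ at its end, so the error stays in $[-2^{-j},2^{-j}]$.

Set $f_0=0$. Then $\|f_j-f_{j-1}\|_\infty\le3\cdot2^{-j}$, and there are at most $2^{2^{j+1}}$ *chains* $(f_1,\dots,f_j)$. Put
$$\rho_j=9\cdot2^{-j},\qquad\iota_j=3\cdot2^j\iota .$$
Since $\iota\ge1$, for all $j\ge1$ we have
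$$2^{2^{j+1}}e^{-\iota_j}\le2^{-j}e^{-\iota}. \tag{2}$$

**Lemma B.3.** *Suppose nonnegative numbers satisfy $\sum_{j=1}^k\kappa_j\le1/16$ and, for $1\le j\le k$,*
$$B_j\le4\kappa_j(\rho_j+S_j),\qquad S_{j-1}\le S_j+\rho_j+B_j .$$
*Then $\sum_jB_j\le12\sum_j\kappa_j\rho_j+S_k/2$.*

*Proof.* We have $S_{j-1}\le(1+4\kappa_j)(S_j+\rho_j)$ and $\prod_j(1+4\kappa_j)\le2$. Hence $S_j\le2(S_k+\sum_{i>j}\rho_i)\le2(S_k+\rho_j)$. It follows that $B_j\le12\kappa_j\rho_j+8\kappa_jS_k$, and we sum over $j$. ∎

Finally, note that $T=O(H\Lambda)$, and that $K$, $L$ and $\log|\mathcal Z|$ are all $O(\Lambda)$.

## C Proofs of results in Section 4

### C.1 Proof of Proposition 4.2

The parameters satisfy $\lambda_0\rho=\theta/4$ and $2LT\xi\le\theta\rho/2$. We claim that after round $\ell$, outside an event of probability $\ell\delta$, every multiple $t<T$ of $k_\ell$ satisfies
$$V_t^*-(T-t)\xi\le W_t\le\mathcal B_{\lambda_0}^{T-t}g+(T-t)\xi, \tag{3}$$
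$$W_t\ge\mathcal B_{\lambda_\ell}^{k_\ell}W_{t+k_\ell}-\xi\sum_{i\le\ell:\ k_i\mid t}k_i. \tag{4}$$
Note that (3) is trivial at $t=T$. We argue by induction on $\ell$. Condition on the earlier batches, assume the claim holds for them, and write $k=k_\ell$.

**Concentration.** Let $t$ be a time first defined in round $\ell$. Consider the functions
$$U=\mathcal B_\lambda^iW_{t+k},\qquad 0\le i<k,\quad\lambda\in\{\lambda_\ell,\lambda_{\ell-1}\}.$$
They do not depend on batch $\ell$. They are at most $\max g$, because costs are nonnegative. They are at least $V^*-T\xi$, by (3) at time $t+k$. So they have range $2\rho$, and $2\rho\lambda_0\le1$.

Since $\lambda_{\ell-1}=\lambda_\ell+2\mu$, Lemma B.1(c) gives
$$P_{\lambda_\ell}U-\xi\le\hat P_{\lambda_\ell+\mu}U\le P_{\lambda_{\ell-1}}U+\xi .$$
The time intervals used within one round are disjoint, so each pair $(z,a)$ occurs for at most two functions $U$. The round therefore fails with probability at most $4|\mathcal Z||\mathcal A|e^{-\iota}=\delta$. Otherwise, monotonicity and induction on $i$ give
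$$\mathcal B_{\lambda_\ell}^kW_{t+k}-k\xi\le W_t\le\mathcal B_{\lambda_{\ell-1}}^kW_{t+k}+k\xi. \tag{5}$$
Together with (3) at time $t+k$, this proves (3) and (4) at the new times.

**Old times.** Suppose $t<T$ was defined in an earlier round. Then $t+k$ is new, and the upper bound in (5) at $t+k$ gives
$$\mathcal B_{\lambda_{\ell-1}}^{2k}W_{t+2k}\ge\mathcal B_{\lambda_{\ell-1}}^kW_{t+k}-k\xi\ge\mathcal B_{\lambda_\ell}^kW_{t+k}-k\xi .$$
Substituting this into (4) for round $\ell-1$ proves (4) for round $\ell$. The claim follows.

**The Bellman inequalities.** We have $k_{L-1}=1$ and $\lambda_{L-1}=2\mu$. So (4) and the definition of $d_t$ give $V_t\ge\mathcal B_{2\mu}V_{t+1}+2\xi$. Each $V_t$ has range $2\rho$ and is independent of batch $L$. By Lemma B.1(c) with $\lambda=\mu$, outside a further event of probability $\delta$,
$$PV\le Q\le P_{2\mu}V+2\xi .$$
Hence $V_t\ge\Gamma Q_t$.

**Accuracy.** Let $U_t=\mathcal B_{\lambda_0}^{T-t}g$. This function lies between $V^*$ and $\max g$, so it has range $\rho$. Let $\pi$ attain the maximum in its recursion. Then $U\le\pi P_{\lambda_0}U$, and telescoping gives
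$$U\le V^*+\mathbb E\sum(P_{\lambda_0}U-PU)\le V^*+\theta\rho/2,$$
by Lemma B.2(b) with $\Delta=0$. Since $\sum_td_t=(L+1)T\xi$, inequality (3) yields
$$V\le U+(L+2)T\xi\le V^*+\theta\rho .\qquad∎$$

### C.2 Proof of Proposition 4.3

Define $\iota$ using the per-batch failure probability. Then each batch has size $n\ge CK^2L^2T\iota/\alpha^2$. In each round the cost is normalised, so the optimal values for the terminal function $f$ have range $1$. Conditionally on the earlier batches, Proposition 5.4 applies to step 1 and Proposition 4.2 applies to step 2. We work on the event that all their conclusions hold, which has probability at least $1-\delta$.

For a Markov policy $\pi$ started at $z_0$, let $\bar\eta^\pi$ be the law of $Y_T$. Define
$$R_k(\pi)=\mathbb E^\pi\sum\mathrm{KL}\big(\pi(Z_t)\,\|\,\pi_k(Z_t)\big),\qquad \Phi_k=\min_\pi\{w_1(\bar\eta^\pi,\nu)+\tau_kR_k(\pi)\}.$$
As a function of the occupancy measure, $\bar\eta^\pi$ is linear. The function $R_k$ is continuous, and it is convex by joint convexity of relative entropy. The minimax theorem therefore gives
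$$\Phi_k=\max_{f\in\mathcal F}\{\nu f-\mathcal B_0^Tf(z_0)\}.$$
Proposition 5.4 shows that the function $f$ chosen in step 1 attains this maximum to within $3\theta$. The certificate then gives
$$\nu f-V(z_0)\ge\Phi_k-4\theta. \tag{6}$$

For this cost, $\Gamma Q(z)=\tau_k\log\sum_a\pi_k(a|z)e^{Q(z,a)/\tau_k}$. Consequently
$$\tau_k\log\frac{\pi_{k+1}(a|z)}{\pi_k(a|z)}=Q(z,a)-\Gamma Q(z)\ge PV(z,a)-V(z).$$
Let $\pi$ attain $\Phi_k$. Summing along its trajectory gives $\tau_k(R_k(\pi)-R_{k+1}(\pi))\ge\bar\eta^\pi f-V(z_0)$. By (6),
$$\tau_kR_{k+1}(\pi)\le\tau_kR_k(\pi)+(\nu f-\bar\eta^\pi f)-\Phi_k+4\theta\le4\theta .$$
Since $\tau_{k+1}=2\tau_k$, using this $\pi$ in the definition of $\Phi_{k+1}$ shows that $\Phi_{k+1}\le\Phi_k+8\theta$.

At the start, $\tau_0R_0(\pi)\le\tau_0T\log|\mathcal A|\le\alpha/8$ for every $\pi$. Hence
$$\Phi_K\le\min_\pi w_1(\bar\eta^\pi,\nu)+5\alpha/8 .$$
Now let $\pi$ attain $\Phi_K$. The quantity $R_K(\pi)$ is the relative entropy between the $T$-step trajectory laws of $\pi$ and $\pi_K$. Pinsker's inequality and AM–GM give
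$$w_1(\bar\eta^{\pi_K},\nu)\le w_1(\bar\eta^\pi,\nu)+\sqrt{R_K(\pi)/2}\le\Phi_K+\frac1{8\tau_K}=\Phi_K+\frac\alpha8 .$$
Markov policies attain every possible law of $Y_T$. Applying (1) twice adds $\alpha/8$, so the total excess is at most $7\alpha/8$. ∎

## D Proof of Theorem 5.1

### D.1 Proof of Proposition 5.4

Let $s=\sqrt{T\iota/n}$, so that $s\le\theta/\sqrt C$. Let $I$ be the least integer with $2^{-I}\le s$. For $1\le j\le I$, put $\kappa_j=2^{j/2}s$ and $\mu_j=\kappa_j/\rho_j$. Summing geometric series gives
$$\sum_j\kappa_j\le5\sqrt s\le\frac1{16},\qquad\sum_j\kappa_j\rho_j\le22s,\qquad T\sum_j\frac{\iota_j}{\mu_jn}\le66s. \tag{7}$$

**Comparison functions.** Fix $f$ and a sign $\pm$. Define functions $U^j$, $D^j$ and $Q^j$ backwards in time by
$$U_T^j=f_j,\qquad D^j=U^j-U^{j-1},\qquad Q^j=\sum_{i=1}^jP_{\pm\mu_i}D^i,\qquad U_t^j=\Gamma Q_t^j\quad(t<T).$$
Here $Q^0=0$, and $U^0=0$ because the cost is normalised. The map $\Gamma$ is nonexpansive in the supremum norm, so
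$$\|D_t^j\|_\infty\le\|D_{t+1}^j\|_\infty\le3\cdot2^{-j}.$$
In particular, $D^j$ has range $\rho_j$. It is non-random, and it depends on $f$ only through $(f_1,\dots,f_j)$.

**Concentration.** Apply Lemma B.1(b) to $D^j$ with parameters $\mu_j$ and $\iota_j$. Take a union bound over levels, chains, signs and pairs $(z,a)$. By (2), the total failure probability is at most $\delta$.

Write $U^+$ and $U^-$ for the two versions of $U^I=\sum_jD^j$. On the good event, (7) gives $\hat PU^+\le Q^I+66s/T$, and hence $\hat{\mathcal B}_0U_{t+1}^+\le U_t^++66s/T$. Similarly, $\hat{\mathcal B}_0U_{t+1}^-\ge U_t^--66s/T$. By monotonicity, for every $f$,
$$U_0^--66s\le\hat{\mathcal B}_0^Tf_I\le U_0^++66s. \tag{8}$$

**The effect of tilting.** Fix a sign, a Markov policy $\pi$, and a starting state $z$ at time $0$. Define
$$\Delta^j=U^j-\pi Q^j+c(\pi)\ge0,\qquad S_j=\mathbb E\sum\Delta^j,\qquad B_j=\mathbb E\sum|P_{\pm\mu_j}D^j-PD^j| .$$
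Subtracting consecutive levels gives
$$D^j=\pi P_{\pm\mu_j}D^j+\Delta^j-\Delta^{j-1}. \tag{9}$$
Since $\Delta^{j-1}\ge0$, Lemma B.2(b) yields $B_j\le4\kappa_j(\rho_j+S_j)$. Summing (9) along the trajectory yields $S_{j-1}\le S_j+\rho_j+B_j$. Lemma B.3 and (7) now give
$$\sum_jB_j\le264s+S_I/2 .$$
Summing the definition of $\Delta^I$ along the trajectory gives
$$U^\pm(z)=\mathbb E\Big[f_I(Y_T)-\sum c(\pi)\Big]+S_I\pm\sum_jB_j .$$

For the plus sign, take $\pi$ to attain the maximum in $\Gamma Q^I$. Then $S_I=0$, so $U^+(z)\le\mathcal B_0^Tf_I(z)+264s$.

For the minus sign, take $\pi$ to be optimal for $\mathcal B_0^Tf_I$. Then $U^-(z)\ge\mathcal B_0^Tf_I(z)-264s$.

Combining these bounds with (8) and $\|f-f_I\|_\infty\le s$ gives $\|\hat{\mathcal B}_0^Tf-\mathcal B_0^Tf\|_\infty\le332s\le\theta$. ∎

### D.2 From utilities to sets

Let $h(f)=\sup_{\eta\in\mathcal K(x)}\eta f$, and define $\hat h$ in the same way from $\hat{\mathcal K}(x)$. Apply Proposition 5.4 with zero cost and $\theta=\alpha/2$. Using (1) in both MDPs, we obtain $|h(f)-\hat h(f)|\le\alpha$ for all $f$ and $x$.

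For $\nu\in\hat{\mathcal K}(x)$, the minimax theorem gives
$$\inf_{\eta\in\mathcal K(x)}w_1(\nu,\eta)=\max_{f\in\mathcal F}\{\nu f-h(f)\}\le\alpha .$$
The same argument applies with the two sets exchanged. This proves the Hausdorff bound. The statement about optimal values follows because objectives are 1-Lipschitz. ∎

## E Proof of Theorem 5.2

### E.1 Policies for all expected utilities

**Proposition E.1.** *With $N=\widetilde O(H/\alpha^2)$ samples, one can construct policies $(\pi_f:f\in\mathcal F)$ such that, with probability at least $1-\delta$,*
$$\eta^{\pi_f}(x)f\ge\sup_{\eta\in\mathcal K(x)}\eta f-\alpha\qquad\text{for all }f\in\mathcal F,\ x\in\mathcal X .$$

*Proof.* Define $\iota$ with $\delta/(K(L+1))$ in place of $\delta$. Use $K(L+1)$ batches of size $n\ge CK^2L^2T\iota/\alpha^2$. Put $s=\sqrt{T\iota/n}$ and $I=\lceil\log_2(8/\alpha)\rceil\le K$.

For $1\le j\le K$, let $\kappa_j=\sqrt{T\iota_{\min(j,I)}/n}$. Then $\kappa_j\le7s/\sqrt\alpha$. For large $C$ we have
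$$\sum_j\kappa_j\le\frac1{60},\qquad\sum_j\kappa_j\rho_j\le38s,\qquad n\ge704\cdot16^2L^2T\iota_I .$$
Given $f$, let $g_j=f_j-f_{j-1}$ for $j\le I$, and let $g_j=0$ for $j>I$.

**Construction.** We build costs $c^j(z,a)\ge0$, extended linearly to $\mathscr P(\mathcal A)$, starting from $c^0=0$. Stage $j$ has two steps.

1. Run Algorithm 1 with cost $c^{j-1}$, terminal function $g_j$, range $8\cdot2^{-j}$, tolerance $1/16$, and $\iota_{\min(j,I)}$ in place of $\iota$. Call its first output $V^j$.
2. With one more batch, set $c^j=(c^{j-1}+V^j-\hat PV^j)_+$.

Each stage uses new batches, and the same batches serve all $f$. The policy $\pi_f$ selects an action that minimises $c^K(z,\cdot)$.

**The invariant.** For a Markov policy and a starting state $z$, let $S_j=\mathbb E\sum c^j$. We claim that
$$\min_\pi S_j\le2^{-j}\quad\text{from every }z\in\mathcal Z. \tag{10}$$
This holds for $j=0$. Suppose it holds for $j-1$. The optimal values in stage $j$ then lie in $[-5\cdot2^{-j},\,3\cdot2^{-j}]$, so Proposition 4.2 applies.

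Given the earlier batches, the inputs to stage $j$ depend on $f$ only through $(f_1,\dots,f_{\min(j,I)})$. By (2), outside an event of probability $\delta/K$, the following two statements hold for every $f$. First, $V^j$ belongs to a $2^{-j-1}$-certificate, and so has range $\rho_j$. Second, by Bernstein's inequality,
$$|\hat PV^j-PV^j|\le\kappa_j\sqrt{2\operatorname{Var}V^j/T}+\kappa_j^2\rho_j/T. \tag{11}$$

Let $\tilde c^j=c^{j-1}+V^j-PV^j$. The certificate gives $\tilde c^j\ge0$, so $|c^j-\tilde c^j|$ is at most the right side of (11). Telescoping gives
$$\tilde S_j:=\mathbb E\sum\tilde c^j=S_{j-1}+V^j(z)-\mathbb Eg_j(Y_T). \tag{12}$$
Since $V^j-PV^j\le\tilde c^j$, Lemma B.2(a) bounds $\mathbb E\sum\operatorname{Var}V^j$ by $(\rho_j+\tilde S_j)^2$. By (11) and Cauchy–Schwarz, for every Markov policy,
$$B_j:=|S_j-\tilde S_j|\le3\kappa_j(\rho_j+\tilde S_j). \tag{13}$$
For the optimal policy of stage $j$, the certificate and (12) give $\tilde S_j\le2^{-j-1}$. Then (13) gives $B_j\le2^{-j-1}$. This proves (10).

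**Summing the errors.** Fix any Markov policy and $z=(0,x,0)$. Inequality (13) implies $B_j\le4\kappa_j(\rho_j+S_j)$. Identity (12) implies $S_{j-1}\le S_j+\rho_j+B_j$, because $g_j=V_T^j$. Lemma B.3 therefore gives $\sum_jB_j\le456s+S_K/2$.

Let $v=\sum_jV^j(z)$, which does not depend on the policy. Summing (12) over $j$ gives
$$\mathbb Ef_I(Y_T)=v-S_K+\sum_j(S_j-\tilde S_j).$$
Hence
$$v-456s-\tfrac32S_K\le\mathbb Ef_I(Y_T)\le v+456s .$$
By (10), $\min_ac^K(z',a)\le2^{-K}$ at every nonterminal $z'$. So $\pi_f$ has $S_K\le T2^{-K}\le\alpha/8$, and it is optimal for $f_I(Y_T)$ to within $912s+3\alpha/16$. Replacing $f_I$ by $f$ adds $\alpha/4$, and (1) adds $\alpha/8$. The total is at most $\alpha$. ∎

### E.2 Convex objectives

Use a separate batch to form $\hat{\mathcal K}$ as in Theorem 5.1. For any objective $J$ and state $x$, choose $\nu\in\hat{\mathcal K}(x)$ that maximises $J$ to within $\alpha$. On the event of Theorem 5.1,
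$$J(\nu)\ge J^*(x)-2\alpha,\qquad\inf_{\eta\in\mathcal K(x)}w_1(\eta,\nu)\le\alpha. \tag{14}$$

Since $J$ is 1-Lipschitz,
$$\inf_{\eta\in\mathscr P([0,1])}\max_{f\in\mathcal F}\{J(\eta)-J(\nu)+\nu f-\eta f\}\ge0 .$$
If $J$ is convex, the minimax theorem provides one $f\in\mathcal F$, determined by $J$ and $\nu$, such that $J(\eta)\ge J(\nu)+\eta f-\nu f$ for all $\eta$.

The learner outputs $\pi_f$. Proposition E.1 and (14) give $\eta^{\pi_f}(x)f\ge\nu f-2\alpha$. Therefore $J(\eta^{\pi_f}(x))\ge J^*(x)-4\alpha$. Rescaling $\alpha$ and $\delta$ by constants completes the proof. ∎

## F Proof of Theorem 5.3(a)

We give one learner for each term in $d^*$. In each case, rescaling $\alpha$ and $\delta$ by constants gives the stated guarantee.

**The term $\log(2M)$.** Choose a target $\nu$ satisfying (14) for each pair $(J,x)$. Run Algorithm 2 for every target on one common set of new samples, with failure probability $\delta/(M|\mathcal X|)$ for each run. The sample size in Proposition 4.3 is affine in $\log(1/\delta)$, so $N=\widetilde O(\log(2M)H/\alpha^2)$ suffices. Each resulting return distribution is within $2\alpha$ of its target, so each policy is $4\alpha$-optimal.

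**The term $H/\varepsilon$.** Let $k=\lceil1/\alpha\rceil$. Consider the laws with $k$ equally weighted atoms in $\{0,1/k,\dots,1\}$. There are $\binom{2k}k\le4^k$ of them. Every law on $[0,1]$ is within $1/k$ of one of them: first round its support to the grid, and then round its CDF to multiples of $1/k$.

Proceed as above, replacing each target by its nearest law in this set. There are at most $4^k|\mathcal X|$ distinct runs, so $N=\widetilde O(H/\alpha^3)$ suffices. Each resulting distribution is within $4\alpha$ of the original target, so each policy is $6\alpha$-optimal.

**The term $|\mathcal X|$.** For each state-action pair, the method of types gives
$$\mathbb P\big(\mathrm{KL}(\hat P\,\|\,P)\ge u\big)\le(N+1)^{|\mathcal X|}e^{-Nu}.$$
With $N=\widetilde O(|\mathcal X|H/\alpha^2)$, all these divergences are at most $\alpha^2/T$ with probability at least $1-\delta$. By the chain rule and Pinsker's inequality, the true and empirical $T$-step trajectory laws of every policy are then within $\alpha/\sqrt2$ in total variation. By (1), the two return distributions are within $\alpha$. Any policy that is $\alpha$-optimal in the empirical MDP is therefore $3\alpha$-optimal. ∎

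## G Proof of Theorem 5.3(b)

Let $d$ be the largest even integer with
$$d\le\min\big\{2\log_2M,\ (|\mathcal X|-4)/3,\ (6\cdot10^6\alpha)^{-1}\big\}.$$
If $d<12000$, then $d^*$ is bounded by an absolute constant, and Section G.1 suffices. Otherwise $d$ is at least a constant multiple of $d^*$, and we use Sections G.2 to G.4. In both constructions, unused states are absorbing.

### G.1 The mean

From a zero-reward state $x_0$, one action leads to $x_1$. The other actions lead to an absorbing state with reward $1/(1+\gamma)$. State $x_1$ has reward $1$. It moves to a zero-reward absorbing state with probability $(1\pm\beta)/H$, and otherwise stays put. Here $\beta=60\alpha\le1/2$.

The normalised value of $x_1$ is $1/(1+\gamma\pm\gamma\beta)$. So the two options at $x_0$ differ in value by at least $\beta/20=3\alpha$, and the sign determines which is better. An $\alpha$-optimal policy takes the better option with probability at least $2/3$, and thus reveals the sign. So does an $\alpha$-accurate estimate of the value of $x_1$.

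The $3N$ samples at $x_1$ have relative entropy at most $96N\beta^2/H$ between the two cases. By Pinsker's inequality, identifying the sign with probability $9/10$ requires $N=\Omega(H/\alpha^2)$.

### G.2 The MDPs and the targets

Let $\beta=1.2\cdot10^7\alpha$, so that $\beta\le2/d\le1/6$. Let
$$\Sigma=\{\sigma\in\{\pm1\}^d:\sigma_{2i}=-\sigma_{2i-1}\text{ for all }i\le d/2\}.$$
For $\sigma\in\Sigma$, put $p_i=(1+\beta\sigma_i)/d$. The MDP indexed by $\sigma$ has $3d+4$ states.

- The *start* $x_0$ has reward $0$. Under every action it stays put with probability $\gamma$, and moves to gate $i$ with probability $p_i/H$.
- There are $2d+3$ absorbing states. The *anchor* has reward $1$. The two *flags* have rewards $y_+=0.45$ and $y_-=0.4$. The $2d$ *labels* have rewards $\ell_{i,+}=\frac12+\frac{2i}{20d}$ and $\ell_{i,-}=\frac12+\frac{2i-1}{20d}$.
- The *gates* $i=1,\dots,d$ have reward $0$ and actions *wait*, $+$ and $-$. Waiting stays at the gate. Action $s\in\{\pm\}$ moves to the anchor, flag $s$, or label $(i,s)$, each with probability $1/3$.

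Since $\gamma\ge1/2$, there is a time $t_0$ with $u=\gamma^{t_0}\in(1/200,1/100]$. Let $q=1-\gamma^{t_0-1}\ge0.98$. For $b\in\Sigma$, define
$$\nu_b=(1-q)\delta_0+\frac q3\Big[\delta_u+\frac{\delta_{uy_+}+\delta_{uy_-}}2+\frac1d\sum_{i=1}^d\delta_{u\ell_{i,b_i}}\Big],\qquad J_b=-w_1(\cdot,\nu_b).$$
These are $2^{d/2}\le M$ concave objectives, and they do not depend on $\sigma$. Write $\eta_\sigma^\pi$ for the return distribution from $x_0$ in the MDP indexed by $\sigma$.

**Lemma G.1.** *For all $\sigma,b\in\Sigma$, some policy has $w_1(\eta_\sigma^\pi,\nu_b)\le\alpha$.*

*Proof.* Let $\bar b=\sum_ip_ib_i$. Since $\sum_ib_i=0$, we have $|\bar b|\le\beta$. The policy waits at all times except $t_0-1$. If it is at gate $i$ at that time, it plays $-\operatorname{sign}(\bar b)$ with probability $|\bar b|/(1+|\bar b|)$, and $b_i$ otherwise.

The sign played has mean zero. So the masses at $0$, $u$ and $uy_\pm$ agree with those of $\nu_b$. Conditionally on reaching a label, the two laws are within $2\beta$ in total variation. They also give equal mass to the four labels of each pair of gates $\{2i-1,2i\}$, and the returns of these labels span $3u/(20d)$. Hence
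$$w_1(\eta_\sigma^\pi,\nu_b)\le\frac13\cdot2\beta\cdot\frac{3u}{20d}\le\frac{12000\alpha}d\le\alpha .\qquad∎$$

Thus every $\alpha$-optimal policy for $J_b$ has a return distribution within $2\alpha$ of $\nu_b$.

### G.3 The target determines the actions

Let $I$ be the gate reached and $S$ the sign played. Let $U=\gamma^t$, where $t$ is the time at which an absorbing state is entered. If the policy waits forever, set $U=0$ and $S=+$. Given $(I,S,U)$, the return $G$ is uniform on the three points $U$, $Uy_S$ and $U\ell_{I,S}$. Put $h=u/(100d)$.

**Lemma G.2.** *If $w_1(\eta_\sigma^\pi,\nu_b)\le2\alpha$, then the event $E=\{|U-u|\le h,\ S=b_I\}$ has probability at least $0.95$.*

*Proof.* The distance to the support of $\nu_b$ is a 1-Lipschitz function, so its expectation at $G$ is at most $2\alpha$. By Markov's inequality, all three points lie within $h$ of the support, except with probability $6\alpha/h\le0.02$. When they do, there are three cases.

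*Case 1: $U$ is within $h$ of a support point in $[0.4u,0.6u]$.* Then $U\ell_{I,S}\in[0.2u-h,\,0.36u+h]$. This interval is farther than $h$ from the support, so the case cannot occur.

*Case 2: $|U-u|\le h$.* Then $u\ell_{I,S}$ is within $2h<u/(20d)$ of the support. This forces $S=b_I$, so $E$ holds.

*Case 3: $U\le h$.* Then $(0.4u-G)_+\ge0.39u$. This function of $G$ is 1-Lipschitz and has mean at most $0.008u$ under $\nu_b$. Hence
$$\mathbb P(U\le h)\le\frac{0.008u+2\alpha}{0.39u}\le0.03 .\qquad∎$$

**Lemma G.3.** *Suppose one policy $\pi$ satisfies both $w_1(\eta_\sigma^\pi,\nu_\sigma)\le2\alpha$ and $w_1(\eta_{\sigma'}^\pi,\nu_\sigma)\le2\alpha$. Then $\sigma$ and $\sigma'$ differ in at most $d/4$ coordinates.*

*Proof.* Let $\chi$ be the piecewise linear function that equals $\pm1$ within $u/100$ of $uy_\pm$, and vanishes at distance at least $u/50$ from both points. Its Lipschitz constant is $100/u\le2\cdot10^4$.

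Let $k_i=3\,\mathbb E[\chi(G)\mid I=i]$ and $e_i=\mathbb P(E^c\mid I=i)$, where $E$ is defined with $b=\sigma$. These numbers are the same in both MDPs. Indeed, the exit time from $x_0$ is independent of $I$, and the two MDPs differ only in the law of $I$.

On $E$, the values of $\chi$ at the three possible returns sum to $\sigma_I$. Hence $\sigma_ik_i\ge1-4e_i$. Lemma G.2 and $p_i\ge5/(6d)$ give $d^{-1}\sum_ie_i\le0.06$. If $\mathcal D=\{i:\sigma_i\ne\sigma_i'\}$, then
$$3(\eta_\sigma^\pi\chi-\eta_{\sigma'}^\pi\chi)=\frac{2\beta}d\sum_{i\in\mathcal D}\sigma_ik_i\ge2\beta\Big(\frac{|\mathcal D|}d-0.24\Big).$$
Since $w_1(\eta_\sigma^\pi,\eta_{\sigma'}^\pi)\le4\alpha$, the left side is at most $2.4\cdot10^5\alpha=0.02\beta$. So $|\mathcal D|\le d/4$. ∎

### G.4 Reconstruction

Take an $(\varepsilon,1/10)$-correct learner for $\{J_b:b\in\Sigma\}$, and let $(\pi_b)$ be its policies for the state $x_0$. Define $\hat\sigma$ to be any element of $\Sigma$ such that
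$$w_1(\eta_{\hat\sigma}^{\pi_b},\nu_b)\le2\alpha\quad\text{for all }b\in\Sigma .$$
If there is none, choose $\hat\sigma$ arbitrarily.

By Lemma G.1, the true $\sigma$ satisfies these conditions with probability at least $0.9$. On that event, Lemma G.3 applied to $\pi_\sigma$ shows that $\hat\sigma$ has at most $d/4$ wrong coordinates. The expected fraction of wrong coordinates is therefore at most $0.35$.

Now draw $\sigma$ uniformly from $\Sigma$. Only the $3N$ samples at $x_0$ depend on $\sigma$. Flipping one pair of coordinates changes the law of each such sample by relative entropy
$$\frac{2\beta}{Hd}\log\frac{1+\beta}{1-\beta}\le\frac{5\beta^2}{Hd}.$$
Condition on all the other pairs and apply Pinsker's inequality. Any estimator then gets a given coordinate wrong with probability at least
$$\frac12\Big(1-\sqrt{\frac{15N\beta^2}{2Hd}}\Big).$$
This quantity must be at most $0.35$. Hence
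$$N\ge0.012\,\frac{dH}{\beta^2}=\Omega\Big(\frac{d^*H^3}{\varepsilon^2}\Big).\qquad∎$$
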